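\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CG}{C_{\mathrm{Glob}}}
\newcommand{\CR}{C_{\mathrm{Rep}}}
\newcommand{\CD}{C_{\mathrm{DP}}}
\newcommand{\ER}{E_{\mathrm{Rep}}}
\newcommand{\Agr}{\mathrm{Agr}}

\begin{document}
\title{The Exact Randomness Cost of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replicable and differentially private algorithms need random bits. Hopkins and Moran
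showed that the number needed is controlled by a task's \emph{global stability}, the
supremum $1/L$ of the replication probabilities of deterministic algorithms solving it.
For $\rho<1/2$, their boosting theorem places the cost of $\rho$-replicability between
$\log L$ and $\lceil\log(L/\rho)\rceil$ bits.

We determine this cost exactly. For every statistical task with $1<L<\infty$ and every
$\rho<1/2$, it equals $\lfloor\log((L-1)/\rho)\rfloor$. This follows from a formula for
the best probability that $m$ runs agree, valid for every $m$ and every finite source of
shared randomness, uniform or not. If bits are read only when needed, the dependence on
$\rho$ disappears: fewer than $\log L+2$ bits suffice in expectation, and we compute the
optimal limit as $\rho\to0$. Finally, with the same order of users as Hopkins and Moran,
$(\varepsilon,\delta)$-differential privacy costs exactly $\lceil\log(1/\delta)\rceil$
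bits, which removes both $\log L$ and $\log(1/\varepsilon)$ from their bound.
\end{abstract}

\section{Introduction}

An algorithm is stable if its answer is insensitive to the particular data it receives.
Strong forms of stability are out of reach of deterministic algorithms. As the data
distribution moves between two instances with different solutions, the algorithm must
switch answers somewhere, and there it is unstable. Randomness lets the algorithm move
the place where it switches. We ask: \emph{exactly how much stability can a given amount
of randomness buy?}

An algorithm is \emph{$\rho$-replicable} \cite{ILPS22,GKM21} if two runs on independent
samples, sharing a random seed, agree with probability at least $1-\rho$. The least
number of shared bits needed for a task is its \emph{certificate complexity} $\CR(\rho)$
\cite{DPVV23}, and we write $\CR=\min_{\rho<1/2}\CR(\rho)$. The best agreement
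probability available with no randomness is the task's \emph{global stability}
\cite{BLM20}, written $2^{-\CG}$. The main theorem of Hopkins and Moran \cite{HM25}
relates the two for every statistical task:
\begin{equation}\label{eq:HM}
\CG\le \CR\le \CG+1,\qquad \CR(\rho)\le\lceil \CG+\log(1/\rho)\rceil .
\end{equation}
They also boost global stability to $(\varepsilon,\delta)$-differential privacy using
about $\CG+\log(1/\varepsilon)+\log(1/\delta)$ bits.

The bounds on $\CR(\rho)$ in \eqref{eq:HM} differ by $\log(1/\rho)$. They leave open
whether the costs $\CG$ and $\log(1/\rho)$ really add, and whether two tasks with the
same global stability can have different certificate complexities. We show that the costs
add for every task, and that global stability determines the whole trade-off between
randomness and replicability. For privacy, we show that the costs do not add.

\subsection{Main Results}

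We work in the setting of \cite{HM25}. A \textbf{statistical task} $\M$ assigns a set
$G_D$ of accepted solutions to each data distribution $D$. A guarantee is
\textbf{achievable} if it can be met with arbitrarily small failure probability using
finitely many samples. Logarithms are base two, and
\[
L=2^{\CG}.
\]
This number is an integer or infinite (Corollary~\ref{cor:list}). Tasks with $L=1$ need
no randomness for replicability, and by \eqref{eq:HM} tasks with $L=\infty$ have
$\CR=\infty$. Our first result handles all other tasks.

\begin{theorem}[Exact Certificate Complexity (Corollary~\ref{cor:bits})]\label{thm:i-bits}
Let $\M$ be any statistical task with $1<L<\infty$. For every $\rho\in(0,1/2)$,
\[
\CR(\rho)=\left\lfloor\log\frac{L-1}{\rho}\right\rfloor .
\]
More precisely, $\rho$-replicability is achievable with $R$ equally likely seeds if and
only if $R>\frac{L-1}{2\rho}$. In particular, $\CR=\lceil\CG\rceil$.
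\end{theorem}

The larger change from \eqref{eq:HM} is the lower bound, which rises by about
$\log(1/\rho)$. The upper bound uses about half as many seeds as the construction in
\cite{HM25}.

Theorem~\ref{thm:i-bits} is a special case of a formula that also covers biased seeds,
more than two runs, and sources too small to reach agreement $1/2$. For a distribution
$\mu$ on $[R]=\{1,\dots,R\}$ and an integer $m\ge2$, define
\begin{equation}\label{eq:Phi}
\Phi_m(L,\mu)=\min\left\{\sum_{r=1}^R\frac{\mu_r}{k_r^{\,m-1}}\;:\;
k_1,\dots,k_R\in\mathbb{Z}_{\ge1},\ \ \sum_{r=1}^R(k_r-1)=L-1\right\}.
\end{equation}

\begin{theorem}[The Boosting Law (Theorem~\ref{thm:law})]\label{thm:i-law}
Let $\M$ be any statistical task with $1<L<\infty$, and suppose $m$ runs share a seed
drawn from $\mu$. The supremum of the achievable worst-case probabilities that all $m$
runs agree is exactly $\Phi_m(L,\mu)$. For each $R$, one family of algorithms approaches
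this value for all $\mu$ and $m$.
\end{theorem}

One can read \eqref{eq:Phi} as follows. An adversary choosing $D$ has $L-1$ extra outputs
to distribute among the seeds. Every algorithm allows every such allocation, and the best
algorithm allows nothing worse. For example, when $L=4$, the illustration in
\cite[Figure~1]{HM25} obtains agreement about $4/7$ from seven seeds. The optimum for
seven seeds is $11/14$, and for one, two, three and four uniform seeds it is $1/4$,
$5/12$, $1/2$ and $5/8$.

The $\log(1/\rho)$ term is thus unavoidable in the worst case. On average it can be
avoided. Let $\ER(\rho)$ be the optimal \emph{expected} number of bits that a
$\rho$-replicable algorithm reads from a shared tape.

\begin{theorem}[Expected Certificate Complexity (Section~\ref{sec:exp})]\label{thm:i-exp}
Let $\M$ be any statistical task with $1<L<\infty$, and put
$\kappa(L)=\sum_{j\ge0}\min\{1,(L-1)2^{-j}\}$. Then
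\[
\ER(\rho)\le\kappa(L)<\CG+2\quad\text{for every }\rho>0,
\qquad\text{and}\qquad \lim_{\rho\to0}\ER(\rho)=\kappa(L).
\]
\end{theorem}

We turn to privacy. Let $\CD(T,\varepsilon,\delta)$ be the least number of random bits
with which $(\varepsilon,\delta)$-differential privacy is achievable for $T$ users, each
holding a block of samples. For $T$ of order $L\log(1/\delta)/\varepsilon$,
\cite[Theorem~1.3]{HM25} bounds it by $\CG+\log(1/\varepsilon)+\log(1/\delta)$ plus
lower-order terms.

\begin{theorem}[Exact DP Complexity (Section~\ref{sec:dp})]\label{thm:i-dp}
Let $\M$ be any statistical task with $1<L<\infty$. For $\varepsilon\in(0,1]$,
$\delta\in(0,1/2]$ and $T\ge72L\log(1/\delta)/\varepsilon$,
\[
\CD(T,\varepsilon,\delta)=\lceil\log(1/\delta)\rceil .
\]
\end{theorem}

Here the new part is the upper bound; the lower bound is a standard support argument.
Corollary~\ref{cor:item} gives the same upper bound for ordinary item-level privacy, with
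an explicit sample size.

\subsection{Discussion and Open Problems}

\paragraph{Coin estimation.} Consider estimating the biases of $d$ coins, each to within
$\alpha<1/2$. Dixon et al.\ \cite{DPVV23} show that the optimal list size is $d+1$, so
$L=d+1$. (Their upper bound does not use independence of the coins.) They give
certificates of $\lceil\log(d/\rho)\rceil$ bits and a lower bound of $\Omega(\log d)$.
Theorem~\ref{thm:i-bits} gives $\CR(\rho)=\lfloor\log(d/\rho)\rfloor$.

\paragraph{Confidence.} As in \cite{HM25}, our complexity measures let the failure
probability $\beta$ tend to zero. The lower bound for $R$ uniform seeds already applies
when $\beta<1/(RL)$. Some restriction is necessary. If the task is to name $y\in[R]$ with
$D(y)\le1/2$, then returning the seed replicates perfectly and fails with probability at
most $1/R$. When solutions can be tested, Proposition~\ref{prop:test} gives a bound for
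every $\beta$. For $d$ coins it reads $R\ge d/(2(\rho+\beta))$ whenever $\rho+\beta<1/2$.

\paragraph{What we do not settle.} Our optimal algorithm makes $O(R^2\log(L/\beta))$
calls to a list-replicable algorithm, and we make no claim that this is optimal. We
determine $\ER(\rho)$ only in the limit. We do not determine $\CD$ for fewer users than
in Theorem~\ref{thm:i-dp}, and we leave the privacy-to-stability direction of
\cite{HM25} unchanged. That direction assumes $\delta=O(1/T)$, so it is consistent with
Theorem~\ref{thm:i-dp}.

\subsection{Further Related Work}

\paragraph{Lists and certificates.} Certificate complexity is due to \cite{DPVV23}, and
list replicability to \cite{CMY23,DPVV23}. Chase, Moran and Yehudayoff \cite{CMY23}
showed, for PAC learning, that global stability is the reciprocal of the optimal list
size. Lemma~\ref{lem:merge} extends their heavy-hitter argument to several algorithms at
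once. The closest lower bound that depends on $\rho$ is due to Zhang \cite{Zha26}, who
shows that learning a particular two-point class requires $(1-4\beta)/(2\rho)$ seeds.
Our bound holds for every task and has the additional factor $L-1$.

\paragraph{Quantiles and dimension.} Blondal, Hatami, Hatami, Lalov and Tretiak
\cite{BHHLT26} use a quantile coupling to bound the list size of a join of concept
classes, and observe that list size is subadditive under unions. Our upper and lower
bounds use related ideas for a different purpose. They also have classical analogues in
dimension theory: Ostrand's colored covers \cite{Ost65} and the addition theorem
$\dim(U\cup V)\le\dim U+\dim V+1$ \cite{Eng78}. These analogies guided our proofs, which
use no topology. Reading random bits until the output is determined goes back to Knuth
and Yao \cite{KY76} and Han and Hoshi \cite{HH97}, and the upper bound in
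Theorem~\ref{thm:i-exp} uses their counting argument.

\paragraph{Randomness in privacy.} Canonne, Su and Vadhan \cite{CSV25} study the
randomness complexity of private counting queries; see \cite{Ghe26,GKKM26} for later work
on such queries. Our selection mechanism combines count thresholding \cite{KKMN09} with
exponential weights \cite{MT07}. The new step is to round the weights so that the
additive privacy loss is a single seed.

\subsection{Technical Overview}

\paragraph{Global stability and certificate complexity.} View each seed as a separate
algorithm. The lower bound of \cite{HM25} uses the fact that on every distribution some
seed has a majority output. We apply this reasoning to \emph{subsets} of the seeds. If
some fixed set of $L-1$ seeds always contained one with a clear majority, these
majorities would form a list of size $L-1$, which is impossible. So any $L-1$ seeds fail
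together on some distribution. Using a different threshold for each seed gives all of
\eqref{eq:Phi}.

For the upper bound, run a list-replicable algorithm many times, sort the outputs, and
let seed $r$ return the $\frac{r}{R+1}$-quantile. A distribution on $L$ ordered points
has $L-1$ interior breakpoints in its distribution function. Each is close to at most one
quantile level, and gives the corresponding seed one extra output.

\paragraph{Global stability and differential privacy.} A mechanism with $R$ seeds gives
each candidate output an integer number of seeds. If the ideal probabilities are simply
rounded, each candidate can contribute $1/R$ to $\delta$. This is the source of the extra
terms in \cite{HM25}. We first give each candidate a reserve of seeds, arranged so that
replacing a user moves at most one reserve seed. The remaining seeds go only to
candidates whose reserve exceeds about $3/\varepsilon$. For those candidates, rounding
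errors are absorbed by the factor $e^\varepsilon$.

\subsection*{Roadmap}
Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:global} proves the
merging lemma behind our replicability lower bounds. Sections~\ref{sec:cert}
and~\ref{sec:exp} treat worst-case and expected certificate complexity.
Section~\ref{sec:dp} treats privacy.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Statistical Tasks]
A task $\M$ has a data domain $\X$, an output domain $\Y$, and a set $G_D\subseteq\Y$ for
each distribution $D$ on $\X$. An algorithm on $n$ samples is \emph{$\beta$-confident} if
for every $D$, given $S\sim D^n$, its output lies in $G_D$ with probability at least
$1-\beta$. A guarantee is \emph{achievable} if for every $\beta>0$ some $\beta$-confident
algorithm on finitely many samples satisfies it.
\end{definition}

Following \cite{HM25}, we fix a total order on $\Y$ and take for granted that the maps we
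construct are measurable. This is automatic for countable $\Y$. We write
$x_+=\max\{x,0\}$.

\subsection{Notions of Stability}

\begin{definition}[Global Stability]
An algorithm is \emph{$\eta$-globally stable} if
$\Pr_{S,S'\sim D^n}[\A(S)=\A(S')]\ge\eta$ for every $D$. The quantity $\CG$ is the
infimum of $\log(1/\eta)$ over all $\eta>0$ achievable by deterministic algorithms.
\end{definition}

\begin{definition}[List Number]
A \emph{$(k,\beta)$-list algorithm} is a deterministic algorithm $\B$ such that for every
$D$ there is $\Lambda_D\subseteq G_D$ with $|\Lambda_D|\le k$ and
$\Pr[\B(S)\in\Lambda_D]\ge1-\beta$. The \emph{list number} of $\M$ is the least $k$ for
which such algorithms exist for all $\beta>0$, or $\infty$ if there is none.
\end{definition}

\begin{definition}[Agreement and Replicability]
Let $\A(S;r)$ use a shared seed $r$ drawn from a distribution $\mu$ on $[R]$. It may also
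use private coins, which are independent between runs. Write
$p_{r,D}(y)=\Pr[\A(S;r)=y]$, where $S\sim D^n$ and $r$ is fixed. The worst-case
probability that $m$ runs agree is
\[
\Agr_m(\A,\mu)=\inf_D\sum_{r=1}^R\mu_r\sum_y p_{r,D}(y)^m .
\]
The algorithm is \emph{$\rho$-replicable} if $\Agr_2(\A,\mu)\ge1-\rho$. The quantity
$\CR(\rho)$ is the least $\ell$ for which this is achievable with $\mu$ uniform on
$2^\ell$ seeds.
\end{definition}

Our replicability lower bounds allow unlimited private coins and our algorithms use none.
So the results are the same whether or not private coins are counted. Seeds of
probability zero can be discarded without changing \eqref{eq:Phi}, so we assume
$\mu_{\min}=\min_r\mu_r>0$.

\subsection{Differential Privacy}

\begin{definition}[User-Level Privacy \cite{DMNS06,HM25}]
Split the sample into $T$ equal blocks, and call two samples \emph{neighbors} if they
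differ in one block. An algorithm is \emph{$T$-user $(\varepsilon,\delta)$-DP} if for all
neighbors $S,S'$ and events $O$,
\[
\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta .
\]
The quantity $\CD(T,\varepsilon,\delta)$ is the least $\ell$ for which this is achievable
with $\ell$ uniform bits and no other randomness. Item-level privacy is the case of
blocks of size one.
\end{definition}

\subsection{Estimating Output Probabilities}

We need the following standard estimate. The estimator is a deterministic function of the
samples, even when the algorithm is randomized.

\begin{lemma}\label{lem:est}
Let $\B$ be an algorithm, possibly with private coins, and let $p(y)=\Pr[\B(S)=y]$ for
$S\sim D^n$. For independent $S_1,\dots,S_N\sim D^n$, put
$\hat p(y)=\frac1N\sum_i\Pr_{\mathrm{coins}}[\B(S_i)=y]$. If $N\ge4/\gamma^2$, then
\[
\Pr\Big[\sup_y|\hat p(y)-p(y)|\ge\gamma\Big]\le e^{-N\gamma^2/2}.
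\]
\end{lemma}

\begin{proof}
Let $v_i(y)=\Pr_{\mathrm{coins}}[\B(S_i)=y]$. Then $\|v_i\|_2\le1$, and
$\E\langle v_i,v_j\rangle=\E\langle v_i,p\rangle=\|p\|_2^2$ for $i\ne j$. Expanding the
square gives $\E\|\hat p-p\|_2^2\le1/N$, so the supremum has expectation at most
$\gamma/2$. Changing one $S_i$ changes it by at most $1/N$. McDiarmid's inequality now
gives the claim.
\end{proof}

\section{Global Stability: Merging Heavy Hitters}\label{sec:global}

The next lemma combines several algorithms, each of which may have a heavy hitter on only
some distributions.

\begin{lemma}[Merging]\label{lem:merge}
Let $\B_1,\dots,\B_t$ be algorithms that may use private coins and may abstain. For
$y\in\Y$, let $p_{i,D}(y)$ be the probability that $\B_i$ outputs $y$ under $D$. Let
$a_1,\dots,a_t$ be positive integers and let $\gamma>0$. Suppose that for every $D$:
\begin{enumerate}
\item \textbf{(Soundness)} if $p_{i,D}(y)>\frac1{a_i+1}$, then $y\in G_D$;
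\item \textbf{(Coverage)} there are $i$ and $y$ with $p_{i,D}(y)\ge\frac1{a_i+1}+\gamma$.
\end{enumerate}
Then the list number of $\M$ is at most $a_1+\dots+a_t$.
\end{lemma}

\begin{proof}
Set $\Lambda_D=\bigcup_i\{y:p_{i,D}(y)>1/(a_i+1)\}$. The $i$th set has at most $a_i$
elements, and $\Lambda_D\subseteq G_D$ by soundness.

Given $\beta>0$, use Lemma~\ref{lem:est} to compute estimates $\hat p_i$ that, with
probability at least $1-\beta$, all have error less than $\gamma/2$. Call $y$ a candidate
if $\hat p_i(y)\ge1/(a_i+1)+\gamma/2$ for some $i$. There are finitely many candidates.
Output the least one, or a fixed default if there are none. When the estimates are
accurate, coverage provides a candidate and every candidate lies in $\Lambda_D$.
\end{proof}

Taking $t=1$ recovers the following fact from \cite{CMY23,HM25}.

\begin{corollary}\label{cor:list}
The list number of $\M$ equals $L=2^{\CG}$.
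\end{corollary}

\begin{proof}
By Cauchy--Schwarz, a $(k,\beta)$-list algorithm is $((1-\beta)^2/k)$-globally stable. So
$2^{\CG}$ is at most the list number. Conversely, suppose $\eta>0$ is achievable. Let
$a=\lfloor1/\eta\rfloor$, and take an $\eta$-globally stable, $\frac1{a+1}$-confident
algorithm. Confidence gives soundness. Coverage holds because
$\max_yp(y)\ge\sum_yp(y)^2\ge\eta>\frac1{a+1}$. So the list number is at most
$a\le1/\eta$.
\end{proof}

\section{Global Stability and Certificate Complexity}\label{sec:cert}

We now state Theorem~\ref{thm:i-law} in full.

\begin{theorem}[The Boosting Law]\label{thm:law}
Let $\M$ be a task with $1<L<\infty$, and let $R\ge1$.
\begin{enumerate}
\item \textbf{(Lower Bound)} Let $\mu$ be a distribution on $[R]$ and let $m\ge2$. Every
$\beta$-confident algorithm with $\beta<\mu_{\min}/L$ satisfies
$\Agr_m(\A,\mu)\le\Phi_m(L,\mu)$. The inequality is strict if $R\ge2$.
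\item \textbf{(Upper Bound)} For every $\beta\in(0,1)$ there is an algorithm $\A$ with no
private coins that, for every $\mu$ on $[R]$ and every $m\ge2$, is $\beta$-confident and
satisfies $\Agr_m(\A,\mu)\ge(1-\beta)^m\,\Phi_m(L,\mu)$.
\end{enumerate}
\end{theorem}

We begin with the lower bound. The first step shows that every allocation in
\eqref{eq:Phi} can be forced.

\begin{lemma}[Simultaneous Failure]\label{lem:hard}
Let $\A$ be $(\mu_{\min}/L)$-confident, and let $k_1,\dots,k_R$ be positive integers with
$\sum_r(k_r-1)=L-1$. For every $\gamma>0$ there is a distribution $D$ such that
\[
p_{r,D}(y)<\frac1{k_r}+\gamma\qquad\text{for all }r\in[R]\text{ and }y\in\Y .
\]
\end{lemma}

\begin{proof}
If $p_{r,D}(y)>1/L$, then $\A$ outputs $y$ with probability greater than $\mu_{\min}/L$.
Hence
\begin{equation}\label{eq:sound}
p_{r,D}(y)>1/L\quad\Longrightarrow\quad y\in G_D .
\end{equation}
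Consider the algorithms $\A(\cdot\,;r)$ with $k_r\ge2$, and set $a_r=k_r-1$. Since
$k_r\le L$, \eqref{eq:sound} gives soundness in Lemma~\ref{lem:merge}. The conclusion of
that lemma is false, because $\sum_ra_r=L-1$. So coverage fails for some $D$. This is the
claim for seeds with $k_r\ge2$, and the claim is trivial when $k_r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law} (Lower Bound)]
Let $(k_r)$ attain the minimum in \eqref{eq:Phi}. On the distribution from
Lemma~\ref{lem:hard},
\begin{equation}\label{eq:perseed}
\sum_yp_{r,D}(y)^m\le(1/k_r+\gamma)^{m-1}\qquad\text{for every }r .
\end{equation}
Averaging over $r$ and letting $\gamma\to0$ gives $\Agr_m(\A,\mu)\le\Phi_m(L,\mu)$.

For strictness, assume $R\ge2$. Some seed $s$ then has $k:=k_s\le L-1$. We improve
\eqref{eq:perseed} for this seed by a factor that does not depend on $\gamma$.

There is a distribution $D_0$ under which the $k$ largest values of $p_{s,D_0}$ sum to
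$1-c_0$ for some $c_0>0$. Otherwise $\max_yp_{s,D}(y)\ge1/k$ for every $D$.
Lemma~\ref{lem:merge} would then apply to $\A(\cdot\,;s)$ alone with $a=k$, where
soundness follows from \eqref{eq:sound} and $k+1\le L$. This would give $L\le k$.

Let $n$ be the sample size of $\A$, and fix $\theta\in(0,1)$ with
$\beta+n\theta\le\mu_{\min}/L$. Define $\A'$ to replace each sample point, independently
with probability $\theta$, by a private draw from $D_0$, and then run $\A$. It changes
the sample with probability at most $n\theta$, so it is $(\mu_{\min}/L)$-confident.
Running $\A'$ on $D$ is the same as running $\A$ on $D'=(1-\theta)D+\theta D_0$. Applying
Lemma~\ref{lem:hard} to $\A'$, we obtain for each $\gamma>0$ a distribution $D'$ of this
form on which $\A$ satisfies $p_{r,D'}(y)<1/k_r+\gamma$ for all $r,y$.

Put $c=\theta^nc_0$ and $u=1/k+\gamma$. Let $\sigma$ be the sum of the $k$ largest values
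of $p_{s,D'}$. With probability $\theta^n$ the whole sample comes from $D_0$, so
$\sigma\le1-c$. Every other value of $p_{s,D'}$ is at most $\sigma/k\le(1-c)u$. Therefore
\[
\sum_yp_{s,D'}(y)^m\le\sigma u^{m-1}+(1-\sigma)(1-c)u^{m-1}\le(1-c^2)u^{m-1}.
\]
The other seeds satisfy \eqref{eq:perseed} on $D'$. Letting $\gamma\to0$ gives
$\Agr_m(\A,\mu)\le\Phi_m(L,\mu)-c^2\mu_sk^{1-m}$.
\end{proof}

The upper bound uses the following algorithm.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1: Quantile Boosting}

\smallskip
\textbf{Input:} a seed $r\in[R]$ and sample access to $D$.

\textbf{Parameters:} $N=(R+1)\lceil2(R+1)\ln(4L/\beta)\rceil$, and an
$(L,\frac{\beta}{2N})$-list algorithm $\B$.
\begin{enumerate}
\item Run $\B$ on $N$ independent samples.
\item Sort the outputs as $Y_{(1)}\le\dots\le Y_{(N)}$.
\item Return $Y_{(t_rN)}$, where $t_r=r/(R+1)$.
\end{enumerate}}}
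\medskip

\begin{proof}[Proof of Theorem~\ref{thm:law} (Upper Bound)]
Fix $D$, and let $\Lambda_D=\{y_1<\dots<y_h\}$ be the list of $\B$, where $h\le L$. With
probability at least $1-\beta/2$, all $N$ outputs lie in $\Lambda_D$. Condition on this
event. The outputs are still independent and identically distributed.

For $1\le i<h$, let $F_i$ be the conditional probability that an output is at most $y_i$,
and let $\hat F_i$ be the fraction of outputs that are at most $y_i$. Put
$\omega=\frac1{2(R+1)}$. By Hoeffding's inequality, $|\hat F_i-F_i|<\omega$ for all $i$,
except with probability at most $2Le^{-2N\omega^2}\le\beta/2$. Assume this holds too.

On seed $r$, the algorithm returns $y_j$ with $j=1+|\{i<h:\hat F_i<t_r\}|$. Define
\[
e_r=|\{i<h:F_i\le t_r-\omega\}|,\qquad b_r=|\{i<h:|F_i-t_r|<\omega\}| .
\]
These numbers depend on $D$ but not on the sample, and $e_r+1\le j\le e_r+b_r+1$. So with
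probability at least $1-\beta$, seed $r$ returns an element of a fixed subset of $G_D$ of
size $b_r+1$. This proves confidence for every seed. By Jensen's inequality it also gives
\[
\sum_yp_{r,D}(y)^m\ge(1-\beta)^m(b_r+1)^{1-m}.
\]
The open intervals $(t_r-\omega,t_r+\omega)$ are disjoint, so $\sum_rb_r\le L-1$.
Increasing some $b_r$ until equality holds can only decrease
$\sum_r\mu_r(b_r+1)^{1-m}$. Hence this sum is at least $\Phi_m(L,\mu)$.
\end{proof}

Specializing to uniform seeds proves Theorem~\ref{thm:i-bits}.

\begin{corollary}\label{cor:bits}
Let $1<L<\infty$, let $\mu$ be uniform on $[R]$, and write $L-1=aR+b$ with integers
$a\ge0$ and $0\le b<R$. Then
\[
\Phi_2(L,\mu)=\frac1R\left(\frac{R-b}{a+1}+\frac{b}{a+2}\right).
\]
For $\rho\in(0,1/2)$, $\rho$-replicability is achievable with this source if and only if
$R>\frac{L-1}{2\rho}$. Consequently $\CR(\rho)=\lfloor\log\frac{L-1}{\rho}\rfloor$ and
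$\CR=\lceil\log L\rceil$.
\end{corollary}

\begin{proof}
Since $1/k$ is convex, the minimum in \eqref{eq:Phi} is attained when the $k_r$ differ by
at most one. This gives the formula. If $R<L$, then $a\ge1$, so $\Phi_2\le1/2$ and no
$\rho<1/2$ is achievable. The condition $R>\frac{L-1}{2\rho}$ also fails in this case. If
$R\ge L$, then $\Phi_2=1-\frac{L-1}{2R}$. As $R\ge2$, Theorem~\ref{thm:law} shows that
$\rho$ is achievable exactly when $1-\rho<\Phi_2$, that is, when $R>\frac{L-1}{2\rho}$.

The least $\ell$ with $2^{\ell+1}>(L-1)/\rho$ is $\lfloor\log((L-1)/\rho)\rfloor$. For
$\rho$ just below $1/2$, this equals $\lfloor\log(L-1)\rfloor+1=\lceil\log L\rceil$.
\end{proof}

Only the strictness argument uses mixtures of distributions. The rest of
Theorem~\ref{thm:law} therefore also holds when $D$ is restricted to an arbitrary family,
as in realizable learning.

We finish the section with a lower bound at arbitrary confidence. Let $\M'$ be a task on
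the same domains, with accepted sets $G'_D$. Call $\M'$ a \emph{testable relaxation} of
$\M$ if for every $\xi>0$ there is a tester on finitely many samples such that, for all
$D$ and $y$, it accepts $y$ with probability at least $1-\xi$ if $y\in G_D$, and at most
$1/2$ if $y\notin G'_D$. For coin estimation and agnostic learning of a VC class, any
larger error tolerance gives such a relaxation.

\begin{proposition}\label{prop:test}
Suppose $\M$ has a testable relaxation with list number $L'$. Every $\beta$-confident,
$\rho$-replicable algorithm for $\M$ with $R$ uniform seeds satisfies
$\rho+\beta\ge\min\{R,L'-1\}/(2R)$.
\end{proposition}

\begin{proof}
Let $t=\min\{R,L'-1\}$, and assume $t\ge1$. For $r\le t$, let $\B_r$ run $\A(\cdot\,;r)$,
test the output on fresh samples, and abstain if the test rejects. These algorithms are
sound for $\M'$ with $a_r=1$. Since $t<L'$, Lemma~\ref{lem:merge} gives, for each
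$\gamma>0$, a distribution $D$ on which coverage fails. For $r\le t$ and $y\in G_D$, it
follows that $p_{r,D}(y)\le u:=(\frac12+\gamma)/(1-\xi)$. On each such seed, two runs of
$\A$ agree on an element of $G_D$ with probability at most $u$. Hence
$1-\rho-\beta\le1-\frac tR(1-u)$. Now let $\gamma,\xi\to0$.
\end{proof}

\section{Expected Certificate Complexity}\label{sec:exp}

In this section the runs share an infinite tape of uniform bits. Each run reads it from
left to right, and may use its sample and private coins to decide when to stop. We define
$\ER(\rho)$ as the infimum of all $b$ such that $\rho$-replicability is achievable while
reading at most $b$ bits in expectation under every $D$.

\begin{proof}[Proof of Theorem~\ref{thm:i-exp} (Lower Bound)]
Fix $J$ with $2^J\ge L$, and let $\A$ be $\rho$-replicable and $(2^{-J}/L)$-confident.
Let $W\subseteq\{0,1\}^J$ consist of the binary expansions of $0,\dots,L-2$, least
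significant bit first. For each $j\le J$, the strings in $W$ have exactly
$\min\{2^j,L-1\}$ distinct prefixes of length $j$.

Regard the first $J$ bits as a seed, and the rest of the tape as private coins. This does
not change the distribution of a single run. Apply Lemma~\ref{lem:hard} with $k_w=2$ for
$w\in W$, $k_w=1$ otherwise, and $\gamma=1/6$. We get a distribution $D$ with
$p_{w,D}(y)<2/3$ for all $w\in W$ and all $y$.

Let $\tau$ be the number of bits read under $D$, and let $h_w$ be the probability that
$\tau\le J$ given that the tape begins with $w\in W$. Consider two runs sharing a whole
tape that begins with $w$. Whether the first stops within $J$ bits, and its output if it
does, are independent of the second run's output. The latter has point probabilities
$p_{w,D}$. So the runs disagree with conditional probability at least $h_w/3$, and
replicability gives $h_w\le3\cdot2^J\rho$.

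If $v$ is the length-$j$ prefix of some $w\in W$, then a run that stops within $v$ also
stops within $w$. So $\Pr[\tau>j\mid\text{the tape begins with }v]\ge1-3\cdot2^J\rho$.
Summing over these prefixes,
\[
\E\tau\ge\sum_{j=0}^J\Pr[\tau>j]\ge(1-3\cdot2^J\rho)\sum_{j=0}^J\min\{1,(L-1)2^{-j}\}.
\]
Letting $\rho\to0$ and then $J\to\infty$ gives $\liminf_{\rho\to0}\ER(\rho)\ge\kappa(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:i-exp} (Upper Bound)]
We may assume $\rho<1/2$. Choose $R=2^\ell>\frac{L-1}{2\rho}$. For small enough $\beta$,
Algorithm~1 is $\rho$-replicable. Its first two steps do not use the seed. After
performing them, read the bits of $r-1$, most significant first, and stop once all seeds
consistent with the bits read give the same output. This leaves the output unchanged.

With probability at least $1-\beta$, the sorted outputs take at most $L$ values. Then
$r\mapsto\A(S;r)$ changes value at most $L-1$ times. The prefixes of length $j$ split
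$[R]$ into $2^j$ equal intervals, and the map is non-constant on at most $L-1$ of them.
So the expected number of bits read is at most
\[
\sum_{j=0}^{\ell-1}\min\{1,(L-1)2^{-j}\}+\beta\ell,
\]
which is at most $\kappa(L)$ for small $\beta$.

Finally, put $g=\lceil\log L\rceil$ and $x=L/2^g\in(1/2,1]$. Then
$\kappa(L)=g+(L-1)2^{1-g}<g+2x$. By concavity, $2x\le2+\log x$ on $[1/2,1]$. Hence
$\kappa(L)<\log L+2$.
\end{proof}

\section{Stability and Differential Privacy}\label{sec:dp}

Theorem~\ref{thm:i-dp} rests on a selection mechanism whose additive privacy loss is the
probability of one seed. For $\varepsilon\in(0,1]$ and an integer $R\ge2$, set
\begin{equation}\label{eq:params}
\lambda=\varepsilon/3,\qquad K=\lceil3/\varepsilon\rceil+1,\qquad
H=K+1+\lceil(\ln R)/\lambda\rceil .
\end{equation}
Given a tuple of votes in $\Y^T$, let $c_y$ be the number of votes for $y$.

\begin{lemma}[Selection with $R$ Seeds]\label{lem:select}
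Let $T,M,B$ be positive integers with $B\ge H(T/M+1)$. There is a map
$\Y^T\times[R]\to\Y$ with the following properties.
\begin{enumerate}
\item \textbf{(Privacy)} With a uniform seed, it is $(\varepsilon,1/R)$-DP under
replacement of one vote.
\item \textbf{(Correctness)} If $\sum_y(c_y-M)_+\ge B$, then on every seed its output $y$
has $c_y>M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We assign a non-negative integer $q_y$ to each label $y\in\Y\cup\{\bot\}$, with
$\sum_yq_y=R$, and output $y$ on $q_y$ of the seeds. At the end we replace $\bot$ by a
fixed element of $\Y$, which preserves privacy. Primes denote quantities computed from a
neighboring tuple of votes. For privacy it suffices to prove
\begin{equation}\label{eq:goal}
\sum_y(q_y-e^\varepsilon q'_y)_+\le1 .
\end{equation}

\emph{Step 1: the reserves.} Create a token $(y,j)$ with label $y$ for each $y\in\Y$ and
each integer $j$ with $M<j\le c_y$. Order these tokens lexicographically, and append $B$
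fixed dummy tokens with label $\bot$. Keep the first $B_0=\min\{B,R\}$ tokens, and let
$s_y$ be the number of kept tokens with label $y$.

Replacing a vote deletes at most one token and inserts at most one. So the first $B_0-1$
of the tokens common to both inputs are kept on both. Consequently,
\begin{equation}\label{eq:swap}
\sum_y(s_y-s'_y)_+\le1\qquad\text{and}\qquad\sum_y(s'_y-s_y)_+\le1 .
\end{equation}
If $R\le B$, take $q=s$. Then \eqref{eq:goal} follows from \eqref{eq:swap}. In Steps~2
and~3 we assume $R>B$.

\emph{Step 2: the remaining seeds.} Let $f(t)=e^{\lambda t}$ for $t>K$, and $f(t)=0$
otherwise. Put $Z=\sum_yf(s_y)$. At most $T/M+1$ labels have tokens, so on every input
$\max_ys_y\ge B/(T/M+1)\ge H$. By \eqref{eq:params},
\begin{equation}\label{eq:Z}
Z\ge e^{\lambda H}\ge Re^{\lambda(K+1)} .
\end{equation}
Let $x_y=(R-B)f(s_y)/Z$. These numbers sum to the integer $R-B$. By any fixed rule, round
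each to $z_y\in\{\lfloor x_y\rfloor,\lceil x_y\rceil\}$ while preserving the sum. Set
$q_y=s_y+z_y$.

\emph{Step 3: privacy.} The function $f$ is non-decreasing, and
$f(t+1)\le e^\lambda f(t)+e^{\lambda(K+1)}$ for integers $t$. Also
$R>B\ge H\ge1/\lambda$. So \eqref{eq:swap} and \eqref{eq:Z} give
\[
Z'\le e^\lambda Z+e^{\lambda(K+1)}\le(e^\lambda+\lambda)Z\le e^{2\lambda}Z .
\]
We bound each term of \eqref{eq:goal} according to three cases.
\begin{itemize}
\item Suppose $s_y\le K$. Then $q_y=s_y$ and $q'_y\ge s'_y$, so the term is at most
$(s_y-s'_y)_+$.
\item Suppose $s_y>K$ and $s'_y\le K$. Then $s_y=K+1$ and $s'_y=K$. By \eqref{eq:Z},
$x_y\le1$. So $q_y\le K+2\le(1+\varepsilon)K\le e^\varepsilon q'_y$, and the term is zero.
\item Suppose $s_y>K$ and $s'_y>K$. Then
$x_y\le e^\lambda(Z'/Z)x'_y\le e^\varepsilon x'_y$ and $q'_y\ge s_y-2+x'_y$. Since
$\varepsilon(s_y-2)\ge\varepsilon(K-1)\ge3$,
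\[
e^\varepsilon q'_y\ge(1+\varepsilon)(s_y-2)+x_y\ge s_y+1+x_y\ge q_y ,
\]
and the term is again zero.
\end{itemize}
Summing and applying \eqref{eq:swap} proves \eqref{eq:goal}.

\emph{Step 4: correctness.} Whether or not $R\le B$, we have $q_y>0$ only if $s_y>0$. If
$\sum_y(c_y-M)_+\ge B$, no dummy token is kept. So every possible output has $c_y>M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:i-dp}]
For the upper bound, take $R=2^{\lceil\log(1/\delta)\rceil}$, so that $1/R\le\delta$.
Since $\delta\le1/2$, we have $\ln R\le2\ln2\cdot\log(1/\delta)$. Therefore
\begin{equation}\label{eq:H}
H\le\frac{7+3\ln R}{\varepsilon}\le\frac{12\log(1/\delta)}{\varepsilon}.
\end{equation}
Set $M=3H$, $B=3LH$ and $T_0=6LH$. Then $T_0\le T$ and $B\ge H(2L+1)=H(T_0/M+1)$.

Given $\beta>0$, run an $(L,\beta/T_0)$-list algorithm on the block of each of the first
$T_0$ users. Apply Lemma~\ref{lem:select} to the resulting votes. The list algorithm is
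deterministic and each user affects at most one vote. So the combined algorithm is
$(\varepsilon,\delta)$-DP and uses $\lceil\log(1/\delta)\rceil$ bits. With probability at
least $1-\beta$, all votes lie in a subset of $G_D$ of size at most $L$. In that case
$\sum_y(c_y-M)_+\ge T_0-LM=B$, so the output is one of the votes and is correct.

For the lower bound, suppose $\ell$ bits suffice and $2^{-\ell}>\delta$. Take a
$\beta$-confident private algorithm with $\beta<2^{-\ell}$, and let $y$ be a possible
output on some sample. Whenever $y$ is possible, it has probability at least
$2^{-\ell}>\delta$, so it is also possible on every neighboring sample. Any two samples
are joined by a path of neighbors. Hence $y$ has probability at least $2^{-\ell}>\beta$
on every sample, and $y\in G_D$ for every $D$. The constant algorithm then shows that
$L=1$, a contradiction.
\end{proof}

The same lemma strengthens the parametrized stability-to-privacy bound
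\cite[Theorem~1.2, Item~1]{HM25}.

\begin{corollary}\label{cor:item}
Suppose $\M$ has a deterministic, $\eta$-globally stable, $(\eta/2)$-confident algorithm
on $n$ samples. For $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$, it has a
$\beta$-confident, item-level $(\varepsilon,\delta)$-DP algorithm that uses
$\lceil\log(1/\delta)\rceil$ random bits and
\[
n\cdot O\left(\frac1{\eta^2}\left(\frac{\log(1/\delta)}{\varepsilon}
+\log\frac1\beta\right)\right)
\]
samples.
\end{corollary}

\begin{proof}
Take $R$ as in the preceding proof, and set
\[
T=\lceil128\eta^{-2}(H+\ln(1/\beta))\rceil,\qquad M=\lceil5\eta T/8\rceil,\qquad
B=\lfloor\eta T/8\rfloor .
\]
Then $T/M+1\le3/\eta$ and $B\ge15H/\eta$. So Lemma~\ref{lem:select} applies to the
outputs of the given algorithm on $T$ disjoint blocks. This gives privacy, and
\eqref{eq:H} gives the sample bound.

Let $p(y)$ be the probability that a vote equals $y$. By Lemma~\ref{lem:est}, with
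probability at least $1-\beta$ we have $|c_y/T-p(y)|<\eta/8$ for all $y$. Some $y$ has
$p(y)\ge\eta$, and for it $c_y-M\ge\eta T/4-1\ge B$. So the output $y^*$ has $c_{y^*}>M$.
This implies $p(y^*)>\eta/2$, and hence $y^*\in G_D$.
\end{proof}

\end{document}
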